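# Networked estimation of arbitrarily unstable systems with scalar weights and overlapping measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single time-scale estimator of Khan and Jadbabaie. Each agent stores one estimate of the state, averages it with those of its neighbors using scalar weights, and applies a constant gain to the measurements of its neighborhood. They proved that this estimator tracks every system whose two-norm lies below a threshold set by the network and the sensors. Later work removed the threshold by changing the estimator.

We show that no change is needed under two hypotheses: the system matrix is nonsingular, and the undirected network has a spanning tree in which any two adjacent agents together take two linearly independent measurements. Stabilizing weights and gains then exist if and only if the system is collectively detectable. For an observable system, any exponential decay rate can be attained. On such networks, the tracking capacity over nonsingular systems is infinite whenever the stacked observation matrix has full column rank. The design depends on the system matrix, and its gains may be large. Examples show that neither hypothesis can simply be dropped.

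## I. Introduction

Networked estimators that are known to track arbitrarily unstable systems from collective observability rely on (i) additional dynamic states [2], [3]; (ii) weights that differ between components of the state [4]; or (iii) several exchanges per step of the system [5]. The estimator of Khan and Jadbabaie [1] uses none of these. Its error matrix is

$$P=(I_N\otimes A)(W\otimes I_n-BD_H),$$

where $A$ is the system matrix, $W$ is a stochastic matrix supported on the network, $B$ is a block-diagonal gain, and $D_H$ describes the measurements in each neighborhood. The main theorem of [1] concerns the *Network Tracking Capacity* (NTC) of this estimator. It guarantees bounded mean squared error (MSE) when

$$\|A\|_2<C_2\triangleq\frac{1}{\min_{W,B}\|W\otimes I_n-BD_H\|_2}.\tag{1}$$

This threshold can be close to one. On a ring of 100 agents, each measuring its own coordinate of a 100-dimensional state, $C_2<1.016$ (Section VII).

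In this paper, we keep the estimator exactly as it is and ask which systems it can track. *First*, we prove that for nonsingular $A$ there is no threshold, provided that adjacent agents along some spanning tree together take two independent measurements. Collective detectability is then necessary and sufficient. On the ring above, every nonsingular $A$ can be tracked. Singular systems are covered when the measurement condition holds for their nonsingular part. *Second*, we show that the conclusion can fail if either hypothesis is omitted. We also show that the design must depend on $A$, unless some neighborhood measures the whole state.

The closest earlier result is that of Park and Martins [2]. They also use scalar weights, and they stabilize the error by attaching dynamic compensators to the agents. Wang and Morse [3] assign the error spectrum, again with additional states. Mitra and Sundaram [4] avoid such states by giving each observable sub-state its own weights. These results allow directed graphs and need neither our hypotheses nor an exchange of measurements. Our contribution is to have scalar weights and no additional states at the same time.

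Among recent single time-scale designs, the capacity in [6] and the solvability conditions in [7] tie the instability of $A$ to the graph. Reference [8] adds matrix couplings and requires a nonconvex matrix inequality to be feasible. For estimators of the type in [1], the block-diagonal gain is still sought by cone-complementarity iterations [9], [10]. To our knowledge, its existence had not been established under a hypothesis like ours, which places no bound on $A$ and requires no neighborhood to be detectable.

The proof borrows two ideas. One is to make a decentralized system observable from a single channel, due to Corfmat and Morse [11]. The other is to linearize the pole placement problem at a degenerate feedback of infinite gain, due to X. Wang [12] and to Leventides and Karcanias [13]; see also [14]. Generic pole placement theorems do not apply here, because $W\otimes A$ is highly structured. Most of our work goes into constructing a suitable degenerate feedback for this structure.

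Section II sets the notation, and Section III states the main theorem. Sections IV and V prove it. Section VI derives the capacity and the limitations of the estimator, Section VII gives examples, and Section VIII concludes.

## II. Preliminaries

*System model*: A state $x_k\in\mathbb R^n$ is observed by $N\ge2$ agents,

$$x_{k+1}=Ax_k+v_k,\qquad y^i_k=H_ix_k+r^i_k.$$

The noises have bounded second moments, and the initial errors have finite second moments. The matrix $H$ stacks $H_1,\dots,H_N$.

*Network connectivity*: The agents communicate over an undirected graph $\mathbb G$. The set $\mathcal N_i$ consists of agent $i$ and its neighbors. We write

$$D_i=\sum_{j\in\mathcal N_i}H_j^TH_j,\qquad D_H=\operatorname{diag}(D_1,\dots,D_N).$$

*Linear algebra*: The spectral radius is $\rho(\cdot)$. Transposes are taken without conjugation, and $v_i$ is the $i$th block of $v\in\mathbb C^{nN}$. Contour integrals include the factor $1/(2\pi\sqrt{-1})$. Thus $\oint_\Gamma(zI-X)^{-1}dz$ is the spectral projector of $X$ for the eigenvalues enclosed by $\Gamma$. It is analytic in $X$ as long as no eigenvalue lies on $\Gamma$.

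*Heymann's lemma* [15]: If $(X,Y)$ is a real observable pair and $c^T$ is a nonzero row of $Y$, then $(X+KY,c^T)$ is observable for some real $K$. For an arbitrary pair, we apply this to the observable quotient. This gives a $K$ for which $(X+KY,c^T)$ and $(X,Y)$ have the same unobservable subspace.

## III. Problem formulation: Scalar weights and constant gains

The estimator of [1] is

$$\hat x^i_{k+1}=A\Big(\sum_{j\in\mathcal N_i}w_{ij}\hat x^j_k+B_i\sum_{j\in\mathcal N_i}H_j^T\big(y^j_k-H_j\hat x^i_k\big)\Big).\tag{2}$$

A *design* consists of a stochastic matrix $W=\{w_{ij}\}$, with $w_{ij}=0$ for $j\notin\mathcal N_i$, and a real matrix $B=\operatorname{diag}(B_1,\dots,B_N)$. The stacked error at time $k+1$ equals $P$ times the error at time $k$, plus a fixed linear function of the noises. Here

$$P=W\otimes A+\operatorname{diag}(L_1,\dots,L_N),\qquad L_i=-AB_iD_i.\tag{3}$$

As $B_i$ varies, $L_i$ runs over all matrices that vanish on $\ker D_i$ and have their range in the range of $A$. If $\rho(P)<1$, then $\sum_k\|P^k\|_2<\infty$, and the MSE is bounded.

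**Definition 1.** A matrix $A$ is *trackable* if some design gives $\rho(P)<1$. The NTC, $C$, is the supremum of the numbers $a$ such that every $A$ with $\|A\|_2<a$ is trackable. The capacity $C_{\rm ns}$ is defined in the same way, with $A$ restricted to nonsingular matrices.

Theorem 1 of [1] is stated as $C=C_2$. Its proof establishes $C\ge C_2$, and hence $C_{\rm ns}\ge C_2$. Our main result is the following.

**Theorem 1.** *Let $\sigma>0$, and assume:*

- *(A1) No eigenvector of $A$ whose eigenvalue has modulus at least $\sigma$ is annihilated by $H$.*
- *(A2) The graph $\mathbb G$ has a spanning tree such that, for each of its edges $(i,j)$, the row spaces of $D_iA^n$ and $D_jA^n$ intersect in dimension at least two.*

*Then some design gives $\rho(P)<\sigma$.*

Assumption (A1) is detectability when $\sigma=1$, and it holds for every $\sigma$ when $(A,H)$ is observable. For nonsingular $A$, the factor $A^n$ in (A2) can be omitted. Adjacent agents both have access to $H_i$ and $H_j$, so (A2) then follows from

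$$\operatorname{rank}\begin{bmatrix}H_i\\H_j\end{bmatrix}\ge2\quad\text{for every edge }(i,j)\text{ of some spanning tree.}\tag{4}$$

The proof has four steps.

1. We let the estimates flow only away from a root agent, and construct explicit gains (Section IV).
2. We add small weights toward the root. The gains are adjusted so that one scalar transfer function, from the root to itself, remains identically zero (Section V-A).
3. We show that this can be done while the whole error process is detectable from the output of that transfer function (Section V-B).
4. We close the loop at the root with a large gain. Small changes in the other gains then imitate an arbitrary *centralized* injection of that output (Section V-C).

### A. Special cases

Two cases can be settled at once.

*1) Singular systems:* Choose a basis in which $A=\operatorname{diag}(A',A'')$, with $A'$ nonsingular and $A''$ nilpotent, and write $H_j=[H_j',H_j'']$. Since $H_jA^n=[H_j'(A')^n,0]$, the system $(A',H')$ satisfies (A1) and (A2). Suppose that $W$ and $L_i'=\sum_{j\in\mathcal N_i}K_{ij}H_j'$ give it an error matrix $P'$ with $\rho(P')<\sigma$. Take

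$$L_i=\sum_{j\in\mathcal N_i}\begin{bmatrix}K_{ij}\\0\end{bmatrix}H_j .$$

After a permutation, $P$ is block triangular, with diagonal blocks $P'$ and the nilpotent matrix $W\otimes A''$. It therefore suffices to treat nonsingular $A$.

From now until the end of Section V, $A$ is nonsingular. Let $\mathcal Y_i$ be the range of $D_i$. The available matrices $L_i$ form the linear space $\mathcal L_i=\{XD_i:X\in\mathbb R^{n\times n}\}$.

*2) Two-dimensional neighborhoods:* If every $\mathcal Y_i$ has dimension two, then (A2) forces these spaces to coincide. Hence $\ker D_i=\ker H$ for all $i$. By (A1) and pole placement, we can choose $L_i\in\mathcal L_i$ with $\rho(A+L_i)<\sigma$. We then take $W=I_N$.

We may thus assume that $\dim\mathcal Y_1\ge3$.

## IV. Estimator design with one-way weights

Root the spanning tree at agent 1, and number the agents so that parents precede their children. Let $p(i)$ be the parent of $i$, and let $d_i$ be its depth. We write $j\preceq i$ if $j$ lies on the path from 1 to $i$, ends included.

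For each $i$, fix a real $2\times n$ matrix $O_i$ of rank two. Its rows are taken from $\mathcal Y_1$ if $i=1$, and from $\mathcal Y_i\cap\mathcal Y_{p(i)}$ otherwise.

In this section, $w_{11}=1$ and $w_{i,p(i)}=1$ for $i\ge2$. The matrix $P$ is then block lower triangular, with diagonal blocks

$$A_1=A+L_1,\qquad A_i=L_i\quad(i\ge2).$$

### A. The gain at the root

We begin by choosing a plane in general position.

**Lemma 1.** *There exist $\alpha,\beta\in\mathbb R^n$ with the following properties. Put $\gamma_j=\beta+j\alpha$ for $0\le j\le N$, and $E=\operatorname{span}\{\alpha,\beta\}$.*

*(a) The matrix $O_i[A^su,\,A^tv]$ is nonsingular for all $i$, all integers $|s|,|t|\le N$, and any two different entries $u,v$ of the list $\alpha,\gamma_0,\dots,\gamma_N$.*

*(b) If $\lambda\in\mathbb C$, $x\in\mathbb C^n$, $D_1x=0$, and $(\lambda I-A)x$ lies in the complex span of $E$, then $(\lambda I-A)x=0$.*

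*Proof.* In (a), the map $(\alpha,\beta)\mapsto(A^su,A^tv)$ is a linear bijection. Each determinant is therefore a nonzero polynomial in $(\alpha,\beta)$.

If (b) fails, then after rescaling $x$ we have $\alpha=(\lambda I-A)x+t\beta$ for some $t\in\mathbb C$, or the same relation with $\alpha$ and $\beta$ exchanged. Since $\dim\ker D_1\le n-3$, the pair $(\alpha,\beta)$ lies in the image of one of two polynomial maps in at most $1+(n-3)+1+n=2n-1$ variables. The $2n$ components of such a map are algebraically dependent, so a nonzero polynomial vanishes on its image.

The product of all these polynomials is nonzero, and therefore does not vanish on all of $\mathbb R^{2n}$. ∎

**Lemma 2.** *There exist a nonzero $c_0\in\mathcal Y_1$ orthogonal to $E$, and a finite set $\Lambda\subset\mathbb C$, with the following property. For all $\mu_0,\mu_1\in(0,\sigma)$, some $L_1\in\mathcal L_1$ satisfies:*

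*(a) $A_1\gamma_0=\mu_0\gamma_0$, $A_1\gamma_1=\mu_1\gamma_1$, and the other $n-2$ eigenvalues of $A_1$ lie in $\Lambda$.*

*(b) If $A_1x=\lambda x$, $|\lambda|\ge\sigma$, and $c_0^Tx=0$, then $D_1x=0$ and $Ax=\lambda x$.*

*Proof.* Put $S=[\gamma_0,\gamma_1]$ and $S^\dagger=(O_1S)^{-1}O_1$. The matrix $X=A-ASS^\dagger$ vanishes on $E$. Let the rows of $Y$ be a basis of $\mathcal Y_1\cap E^\perp$, which is nonzero because $\dim\mathcal Y_1\ge3$. Let $c_0^T$ be the first row, and take $K$ from Heymann's lemma for $(X,Y)$. Define

$$A_1=X+KY+S\operatorname{diag}(\mu_0,\mu_1)S^\dagger .$$

Then $A_1-A\in\mathcal L_1$. Both $A_1$ and $X+KY$ leave $E$ invariant, and they induce the same map on $\mathbb R^n/E$. Taking $\Lambda$ to be the spectrum of that map gives (a).

It also follows that $c_0^TA_1^t=c_0^T(X+KY)^t$ for all $t\ge0$. A vector $x$ as in (b) is therefore unobservable for $(X,Y)$, and so $Yx=0$. Hence $x=x'+e$, where $D_1x'=0$ and $e$ is in the complex span of $E$. Since $A_1x'=Ax'$,

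$$(\lambda I-A)x'=-(\lambda I-A_1)e.$$

Both sides vanish by Lemma 1(b). As $\lambda\ne\mu_0,\mu_1$, we get $e=0$, which proves (b). ∎

### B. The gains at the other agents

Put $\alpha_i=A^{d_i}\alpha$. The response at agent $i$ to an input $\alpha$ at the root is

$$f_1(z)=(zI-A_1)^{-1}\alpha,\qquad f_i(z)=(zI-A_i)^{-1}Af_{p(i)}(z).\tag{5}$$

For $i\ge2$, let $1=j_0,j_1,\dots,j_d=i$ be the path from the root, and define

$$\zeta_i(z)^T=c_0^T(zI-A_{j_0})^{-1}A\,(zI-A_{j_1})^{-1}A\cdots(zI-A_{j_{d-1}})^{-1}A.\tag{6}$$

This row will describe the return path from agent $i$ to the root.

**Lemma 3.** *There exist distinct $\mu_0,\dots,\mu_N\in(0,\sigma)$, real vectors $\psi_0,\dots,\psi_N$, and gains $L_i\in\mathcal L_i$ with the following properties. The gain $L_1$ is that of Lemma 2, the vectors $\psi_0,\psi_1$ are nonzero multiples of $\gamma_0,\gamma_1$, and:*

*(a) Each $\mu_j$ is a simple eigenvalue of $\operatorname{diag}(A_1,\dots,A_N)$.*

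*(b) For $i\ge2$, the matrix $A_i$ vanishes on $\ker O_i$, $\rho(A_i)<\sigma$, $A_i\psi_i=\mu_i\psi_i$, and $O_i[\alpha_i,\psi_i]$ is nonsingular.*

*(c) For all $i$,*

$$f_i(z)=\frac{(z-\mu_i)\alpha_i+\psi_i}{q_i(z)},\qquad q_i(z)=(z-\mu_0)\prod_{j\preceq i}(z-\mu_j).$$

*(d) For $i\ge2$, $\zeta_i(\mu_i)\ne0$ and $\zeta_i(\mu_i)^T\psi_i=0$.*

*Proof.* We first ignore the bounds involving $\sigma$, and then rescale. Throughout, $p=p(i)$.

Set $\mu_0=1$, $\mu_1=2$, $\psi_0=\gamma_0$, and $\psi_1=\gamma_1$. For $i\ge2$, whenever the inverse exists, define

$$\begin{bmatrix}h_i^T\\g_i^T\end{bmatrix}=\big(O_i[\alpha_i,\psi_i]\big)^{-1}O_i.\tag{7}$$

Thus $h_i^T\alpha_i=g_i^T\psi_i=1$ and $h_i^T\psi_i=g_i^T\alpha_i=0$. Moreover, $h_i^Tv=0$ exactly when $O_i[v,\psi_i]$ is singular.

By Lemma 1(a) and continuity, there are $\varepsilon,M>0$ with the following property. Whenever $\psi_j$ is within $\varepsilon$ of $A^{-d_j}\gamma_j$ for $j=i$ and $j=p$, the inverse in (7) exists and

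$$0<|h_i^TA\psi_p|\le M,\qquad h_i^TA\gamma_0\ne0.\tag{8}$$

For $i=2,\dots,N$ in turn, put

$$\psi_i=A^{-1}\Big(I-\frac{A_{j_{d-1}}}{\mu_i}\Big)A^{-1}\cdots\Big(I-\frac{A_{j_1}}{\mu_i}\Big)A^{-1}\gamma_i,\tag{9}$$

which means $A^{-1}\gamma_i$ when $d=1$. Choose $\mu_i>\mu_{i-1}+M$ so large that $\psi_i$ is within $\varepsilon$ of $A^{-d_i}\gamma_i$. Then define

$$A_i=(\mu_p\alpha_i+\psi_i-A\psi_p)h_i^T+\mu_i\psi_ig_i^T.$$

This matrix vanishes on $\ker O_i$, so it belongs to $\mathcal L_i$. It satisfies

$$A_i\psi_i=\mu_i\psi_i,\qquad A_i\alpha_i=\mu_p\alpha_i+\psi_i-A\psi_p.\tag{10}$$

Its eigenvalues are $\mu_i$, the number $\nu_i=\mu_p-h_i^TA\psi_p$, and $n-2$ zeros. By (8) and the spacing of the $\mu_j$, the equality $\nu_i=\mu_j$ is possible only for $p=1$ and $j=0$. In that case,

$$\nu_i-\mu_0=h_i^TA(\alpha-\gamma_1)=-h_i^TA\gamma_0\ne0.$$

So no $\nu_i$ equals any $\mu_j$.

Now multiply all $\mu_j$, all $\psi_j$, and $A_2,\dots,A_N$ by the same $\eta>0$. This preserves (10) and the relation $\psi_1=(\mu_1-\mu_0)\gamma_1$. It also preserves (9), up to a scalar factor. For small $\eta$, we have $\mu_j\in(0,\sigma)\setminus\Lambda$ for all $j$, and $\rho(A_i)<\sigma$ for $i\ge2$. Take $L_1$ from Lemma 2 for the new $\mu_0,\mu_1$. Then (a) and (b) hold.

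Since $\alpha=\gamma_1-\gamma_0$, we have $f_1=\gamma_1/(z-\mu_1)-\gamma_0/(z-\mu_0)$, which is (c) for $i=1$. By (10),

$$(zI-A_i)\big[(z-\mu_i)\alpha_i+\psi_i\big]=(z-\mu_i)A\big[(z-\mu_p)\alpha_p+\psi_p\big],$$

and (c) follows by induction.

At $z=\mu_i$, all matrix factors in (6) exist and are nonsingular, so $\zeta_i(\mu_i)\neq0$. By (9), the product $\zeta_i(\mu_i)^T\psi_i$ telescopes to a multiple of $c_0^T(\mu_iI-A_1)^{-1}\gamma_i$. This is zero, because $E$ contains $\gamma_i$, is invariant under $A_1$, and is orthogonal to $c_0$. ∎

Part (c) says that the input $\alpha$ excites only the modes $\mu_j$. Part (d) says that these modes are invisible along the return paths. From now on, $A_i,\mu_j,\psi_j,f_i,\zeta_i$ are fixed as in Lemma 3, and $h_i,g_i$ are given by (7) for the rescaled $\psi_i$.

## V. Estimator design with two-way weights

For $\delta=(\delta_2,\dots,\delta_N)$, let $\omega_i=1-\sum_{j:\,p(j)=i}\delta_j$. Define $W(\delta)$ by

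$$w_{11}=\omega_1,\qquad w_{i,p(i)}=\omega_i,\qquad w_{p(i),i}=\delta_i\qquad(i\ge2),$$

with all other entries zero. This matrix is stochastic for small positive $\delta_i$.

We vary the gains through free parameters $F_i\in\mathcal L_i$, $i\ge2$, and corrections $u_i=(s_i,t_i)\in\mathbb R^n$. Here $u_1\in\mathbb R^{n-2}\times\mathbb R^2$, and $u_i\in\mathbb R^{n-1}\times\mathbb R$ for $i\ge2$. Let $Z_i$ be a matrix with orthonormal rows whose kernel is $E$ for $i=1$, and $\operatorname{span}\{\psi_i\}$ for $i\ge2$. Put $Z=\operatorname{diag}(Z_1,\dots,Z_N)$, and set

$$\begin{aligned}
&b=\alpha+Z_1^Ts_1,\qquad c=c_0+O_1^Tt_1,\qquad L_1=A_1-A,\\
&L_i=A_i+F_i+Z_i^Ts_ih_i^T+t_i(\mu_iI-A_i)\zeta_i(\mu_i)g_i^T\qquad(i\ge2).
\end{aligned}\tag{11}$$

Then $c\in\mathcal Y_1$ and $L_i\in\mathcal L_i$. Let $P$ be given by (3). Let $\bar b,\bar c\in\mathbb R^{nN}$ have first blocks $b,c$ and zeros elsewhere. We write $\theta=(\delta,F)$. The origin, $(\theta,u)=0$, is the design of Section IV.

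We also need a rescaled copy of $P$. Define $\tilde P$ by replacing, for each $i\ge2$, the block $(p(i),i)$ of $P$ with $A$ and the block $(i,p(i))$ with $\delta_i\omega_iA$. If no $\delta_i$ is zero, then

$$\tilde P=\Delta P\Delta^{-1},\qquad\Delta=\operatorname{diag}(\Delta_1I_n,\dots,\Delta_NI_n),\qquad\Delta_i=\prod_{1\ne l\preceq i}\delta_l.\tag{12}$$

Note that $\Delta_1=1$. At the origin, $\tilde P$ is block upper triangular, with diagonal blocks $A_i$.

### A. Keeping the transfer function at zero

Surround the distinct eigenvalues of $\operatorname{diag}(A_1,\dots,A_N)$ by small disjoint discs. Let $\Gamma_j$ be the circle around $\mu_j$, and let $\Gamma$ be the union of the remaining circles. Near the origin, define

$$\Pi=\oint_\Gamma(zI-P)^{-1}dz,\qquad\tilde\Pi_j=\oint_{\Gamma_j}(zI-\tilde P)^{-1}dz,\qquad R_j=\bar c^T\tilde\Pi_j\bar\psi_j .$$

Here $\bar\psi_j$ has $\psi_j$ in block $\max(j,1)$ and zeros elsewhere. These quantities are real and analytic in $(\theta,u)$, and each $\tilde\Pi_j$ has rank one. Define $\Psi=(\Psi_1,\dots,\Psi_N)\in\mathbb R^{nN}$ by

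$$\Psi_1=\big(Z_1(\Pi\bar b)_1,\,R_0,\,R_1\big),\qquad\Psi_i=\big(Z_i(\Pi\bar b)_i,\,R_i\big)\quad(i\ge2).$$

**Lemma 4.** *The following hold near the origin.*

*(a) The matrix $\begin{bmatrix}Z\\I-\Pi\end{bmatrix}$ has full column rank. If all $R_j$ vanish and no $\delta_l$ does, then $\bar c^T\Pi=\bar c^T$.*

*(b) If $\delta_l=0$, $l\preceq i$, and $l\not\preceq j$, then $\Psi_j$ does not depend on $(F_i,u_i)$.*

*(c) At the origin, $\Psi=0$ and $\partial\Psi/\partial u$ is nonsingular.*

*Proof.* At the origin, $\Pi$ is block lower triangular. Its $i$th diagonal block, $T_i$, is a spectral projector of $A_i$, and $\ker T_i=\ker Z_i$.

(a) Suppose that, at the origin, $v=\Pi v$ and $Zv=0$. A first nonzero block of $v$ would satisfy $v_i=T_iv_i=0$. Hence $v=0$, and full column rank persists nearby.

At the origin, block $\max(j,1)$ of $\tilde\Pi_j\bar\psi_j$ equals $\psi_j$. Nearby, this vector is therefore nonzero and spans the range of $\tilde\Pi_j$. So $R_j=0$ implies $\bar c^T\tilde\Pi_j=0$. The claim follows from $I-\Pi=\sum_j\Delta^{-1}\tilde\Pi_j\Delta$ and $\bar c^T\Delta^{-1}=\bar c^T$.

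(b) Let $\mathcal T=\{i:l\preceq i\}$. When $\delta_l=0$, both $P$ and $\tilde P$ are block triangular with respect to $\mathcal T$ and its complement. The blocks of their resolvents with both indices outside $\mathcal T$ thus involve no gains from $\mathcal T$. For $j\notin\mathcal T$, the function $\Psi_j$ uses only these blocks, together with $b$ and $c$.

(c) By (b), at $\delta=0$ the function $\Psi_j$ depends on $u_i$ only if $i\preceq j$. The Jacobian is therefore block triangular. It suffices to examine $\Psi_i$ as a function of $u_i$, with all other parameters zero.

For the root,

$$\Psi_1=\big(s_1,\ t_1^TO_1\psi_0,\ t_1^TO_1\psi_1\big),$$

which is an invertible linear function of $u_1$ by Lemma 1(a). For $i\ge2$ and $p=p(i)$, triangularity gives

$$(\Pi\bar b)_i=\oint_\Gamma(zI-L_i)^{-1}Af_p(z)\,dz,\qquad R_i=\oint_{\Gamma_i}\zeta_i(z)^T(zI-L_i)^{-1}\psi_i\,dz.$$

Both vanish at $u_i=0$, by parts (c) and (d) of Lemma 3. We now compute three derivatives at that point.

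First, $h_i^Tf_i(z)=1/q_p(z)$, so

$$\frac{\partial\,Z_i(\Pi\bar b)_i}{\partial s_i}=Z_i\oint_\Gamma\frac{(zI-A_i)^{-1}}{q_p(z)}\,dz\;Z_i^T=Z_i\,q_p(A_i)^{-1}T_iZ_i^T.$$

Suppose that this matrix annihilates $s$. Then $q_p(A_i)^{-1}T_iZ_i^Ts$ lies in both the range and the kernel of $T_i$, and so is zero. Hence $Z_i^Ts\in\ker T_i=\ker Z_i$, and $s=0$. The matrix is thus nonsingular.

Second, $h_i^T\psi_i=0$ gives $\partial R_i/\partial s_i=0$.

Third, $g_i^T\psi_i=1$ gives

$$\frac{\partial R_i}{\partial t_i}=\oint_{\Gamma_i}\zeta_i(z)^T(zI-A_i)^{-1}(\mu_iI-A_i)\,\zeta_i(\mu_i)\,\frac{dz}{z-\mu_i}.$$

The matrix $(zI-A_i)^{-1}(\mu_iI-A_i)=I-(z-\mu_i)(zI-A_i)^{-1}$ is analytic at $\mu_i$, with value $T_i$. The range of $I-T_i$ is spanned by $\psi_i$, which is orthogonal to $\zeta_i(\mu_i)$. The integral therefore equals $\|\zeta_i(\mu_i)\|^2>0$.

Thus $\partial\Psi_i/\partial u_i$ is block triangular with nonsingular diagonal blocks. ∎

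By part (a), when no $\delta_l$ is zero, the equation $\Psi=0$ implies $\bar c^T(zI-P)^{-1}\bar b\equiv0$. The next lemma solves this equation. It also bounds the effect of one agent's free gain on the corrections at the others.

**Lemma 5.** *Near $\theta=0$, there is an analytic function $u(\theta)$ such that $u(0)=0$, $\Psi(\theta,u(\theta))=0$, and $\partial\Psi/\partial u$ is nonsingular at $(\theta,u(\theta))$. For some constant $M_1$, all $i\ge2$, and all $j$,*

$$\Big\|\frac{\partial u_j}{\partial F_i}\Big\|\le M_1\prod_{l\preceq i,\ l\not\preceq j}|\delta_l|.\tag{13}$$

*Proof.* The first statement follows from Lemma 4(c) and the implicit function theorem.

Fix $l\ne1$ with $l\preceq i$, let $\delta_l=0$, and let $\mathcal T$ be the subtree rooted at $l$. By Lemma 4(b), $\partial\Psi/\partial u$ is block triangular with respect to $\mathcal T$ and its complement. Its diagonal block for the complement is therefore nonsingular. Differentiate the equations $\Psi_j=0$, $j\notin\mathcal T$, with respect to $F_i$. Using Lemma 4(b) again, we get $\partial u_j/\partial F_i=0$ for all $j\notin\mathcal T$.

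Thus $\partial u_j/\partial F_i$ vanishes on the hyperplane $\delta_l=0$ for every $l$ in the product (13). Its power series is then divisible by the product of these $\delta_l$, which proves the bound. ∎

### B. Detectability from one output

If a perturbation leaves the rank of the observability matrix unchanged, then each unobservable eigenvector imposes a linear constraint on it.

**Lemma 6.** *Let a real square matrix $X(t)$ and a nonzero real vector $c(t)$ be smooth in $t$. Suppose that the observability matrix of $(X,c^T)$ has constant rank near $t=0$. At $t=0$, let $Xv=\lambda v$ and $c^Tv=0$. Then there exist $\phi\ne0$ and $\tau$, determined by $X(0)$, $c(0)$, and $\lambda$ alone, such that at $t=0$*

$$\phi^T(\lambda I-X)=\tau c^T,\qquad\phi^T\dot Xv+\tau\,\dot c^Tv=0.$$

*Proof.* Let $m$ be the rank. The rows $c^T,\dots,c^TX^{m-1}$ are independent, and $c^TX^m$ lies in their span. So $c^T\chi(X)=0$ for a unique monic polynomial $\chi$ of degree $m$, whose coefficients are smooth in $t$. At $t=0$, put

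$$\chi_1(z)=\frac{\chi(z)-\chi(\lambda)}{z-\lambda},\qquad\phi^T=c^T\chi_1(X),\qquad\tau=\chi(\lambda).$$

Since $\chi_1$ is monic of degree $m-1$, we have $\phi\ne0$. The first identity follows from $c^T\chi(X)=0$.

For the second, differentiate $c^T\chi(X)=0$ and multiply by $v$. The derivative of $c$ contributes $\tau\dot c^Tv$. The derivatives of the coefficients contribute nothing, because $c^TX^kv=0$ for all $k$. The derivative of $X$ contributes $\phi^T\dot Xv$, because $\frac{d}{dt}(X^k)\,v=\sum_{a=0}^{k-1}\lambda^{k-1-a}X^a\dot Xv$. ∎

**Lemma 7.** *Let $u=u(\theta)$. Arbitrarily near $0$, there are parameters $\theta$, with all $\delta_l>0$, for which every unobservable eigenvalue of $(P,\bar c^T)$ has modulus less than $\sigma$.*

*Proof.* Suppose that the claim fails. By analyticity, the observability matrix of $(P,\bar c^T)$ attains its largest rank on an open dense subset of a small ball of parameters. Take a sequence $\theta\to0$ in this subset, with all $\delta_l>0$. At each term, there are $\lambda$ and $v$ with

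$$Pv=\lambda v,\qquad\bar c^Tv=0,\qquad\|v\|=1,\qquad|\lambda|\ge\sigma.\tag{14}$$

*Step 1: An inequality.* Take $\phi,\tau$ from Lemma 6 for $(P,\bar c^T)$, and put $\tilde\phi=\Delta^{-1}\phi$. Scale $(\phi,\tau)$ so that $\|\tilde\phi\|=1$. By (12),

$$\tilde\phi^T(\lambda I-\tilde P)=\tau\bar c^T.\tag{15}$$

Equations (14) and (15) show that $\lambda$ and $\tau$ stay bounded.

Fix $i\ge2$, and vary $F_i$ in a direction $G\in\mathcal L_i$. By (11), the second identity of Lemma 6 reads

$$\Delta_i\tilde\phi_i^TGv_i+\sum_{j\ge2}\Delta_j\tilde\phi_j^T\Big[Z_j^T\dot s_jh_j^T+\dot t_j(\mu_jI-A_j)\zeta_j(\mu_j)g_j^T\Big]v_j+\tau\,\dot t_1^TO_1v_1=0.$$

The rows $h_j^T$ and $g_j^T$ are fixed combinations of the rows of $O_j$. Dividing by $\Delta_i$ and using (13), we obtain, for some constant $M_2$,

$$|\tilde\phi_i^TGv_i|\le M_2\|G\|\sum_{j=1}^N\Big(\prod_{l\preceq j,\ l\not\preceq i}\delta_l\Big)\|O_jv_j\|.$$

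The product equals one if $j\preceq i$, and tends to zero otherwise. Pass to a subsequence along which $\lambda,v,\tilde\phi,\tau$ converge, and use the same symbols for the limits. Then (14) and (15) hold at the origin, and

$$|\tilde\phi_i^TGv_i|\le M_2\|G\|\sum_{j\preceq i}\|O_jv_j\|\qquad(i\ge2,\ G\in\mathcal L_i).\tag{16}$$

*Step 2: Nonzero blocks.* At the origin, (14) and (15) give, for $i\ge2$,

$$(\lambda I-A_i)v_i=Av_{p(i)},\qquad\tilde\phi_i^T(\lambda I-A_i)=\tilde\phi_{p(i)}^TA.\tag{17}$$

The matrix $A$ is nonsingular, and so is $\lambda I-A_i$, since $\rho(A_i)<\sigma$. If one block of $v$ or of $\tilde\phi$ were zero, the whole vector would be zero. Hence all their blocks are nonzero.

*Step 3: Induction along the tree.* Put $\xi=v_1$. Then $A_1\xi=\lambda\xi$ and $c_0^T\xi=0$. By Lemma 2(b), $D_1\xi=0$ and $A\xi=\lambda\xi$. We claim that $v_i=\xi$ and $D_i\xi=0$ for all $i$.

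Let $i\ge2$, and suppose that the claim holds for the ancestors of $i$. The rows of $O_i$ lie in $\mathcal Y_{p(i)}$, so $O_i\xi=0$. By Lemma 3(b), $A_i\xi=0$, and (17) yields $v_i=\xi$. The right side of (16) is now zero. Thus $\tilde\phi_i^TXD_i\xi=0$ for every real matrix $X$. Since $\tilde\phi_i\ne0$, this forces $D_i\xi=0$, and the claim follows.

We have found $\xi\ne0$ with $A\xi=\lambda\xi$, $|\lambda|\ge\sigma$, and $H\xi=0$. This contradicts (A1). ∎

### C. Proof of Theorem 1

Fix $\theta$ as in Lemma 7, small enough that $W(\delta)$ is stochastic and Lemmas 4 and 5 apply. Let $P,\bar c,\Pi$ correspond to $u(\theta)$. By pole placement, there is $\kappa\in\mathbb R^{nN}$ with

$$\rho(P+\kappa\bar c^T)<\sigma.\tag{18}$$

This injection is centralized, since it delivers the output of the root to every agent. It remains to imitate it with local gains.

For any vector $v$,

$$\det(zI-P-v\bar c^T)=\det(zI-P)\big(1-\bar c^T(zI-P)^{-1}v\big).\tag{19}$$

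The projector $\Pi$ commutes with $P$. Hence, whenever $\bar c^T\Pi=\bar c^T$, the polynomial (19) is unchanged if $v$ is replaced by $\Pi v$. By Lemma 4(a), we may therefore assume that $\kappa=\Pi\kappa$.

Keep $\theta$ fixed. By the inverse function theorem, for small $\epsilon>0$ there are corrections $u_\epsilon$, tending to $u(\theta)$ as $\epsilon\to0$, at which

$$R_0=\dots=R_N=0,\qquad Z\Pi_\epsilon\bar b_\epsilon=\epsilon Z\kappa.$$

The subscript $\epsilon$ marks quantities evaluated at $u_\epsilon$. The vector $\kappa_\epsilon=\epsilon^{-1}\Pi_\epsilon\bar b_\epsilon$ satisfies

$$\begin{bmatrix}Z\\I-\Pi_\epsilon\end{bmatrix}\kappa_\epsilon=\begin{bmatrix}Z\kappa\\0\end{bmatrix}=\begin{bmatrix}Z\\I-\Pi\end{bmatrix}\kappa.$$

By Lemma 4(a), we have $\kappa_\epsilon\to\kappa$ and $\bar c_\epsilon^T\Pi_\epsilon=\bar c_\epsilon^T$. Applying (19) at $u_\epsilon$ shows that

$$P_\epsilon+\epsilon^{-1}\bar b_\epsilon\bar c_\epsilon^T\qquad\text{and}\qquad P_\epsilon+\kappa_\epsilon\bar c_\epsilon^T$$

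have the same characteristic polynomial. The second matrix tends to the one in (18). So the first has spectral radius less than $\sigma$ for small $\epsilon$.

The first matrix is of the form (3). It is obtained from $P_\epsilon$ by adding $\epsilon^{-1}b_\epsilon c_\epsilon^T$ to $L_1$, and this term lies in $\mathcal L_1$ because $c_\epsilon\in\mathcal Y_1$. The corresponding gains in (2) are $B_i=-A^{-1}L_iD_i^+$, where $D_i^+$ is the pseudoinverse. Together with Section III-A, this proves the theorem. ∎

## VI. Network tracking capacity

**Corollary 1.** *Assume (4). A nonsingular matrix $A$ is trackable if and only if $(A,H)$ is detectable. Consequently,*

$$C_{\rm ns}=\begin{cases}\infty,&\operatorname{rank}H=n,\\1,&\operatorname{rank}H<n.\end{cases}$$

*Proof.* Sufficiency is Theorem 1 with $\sigma=1$. Conversely, if $A\xi=\lambda\xi$ and $H\xi=0$, then $P(\mathbf 1_N\otimes\xi)=\lambda(\mathbf 1_N\otimes\xi)$ for every design. So detectability is necessary.

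If $H$ has rank $n$, every pair $(A,H)$ is observable. Otherwise $A=I_n$ is not trackable, while $W=I_N$ and $B=0$ track every $A$ with $\|A\|_2<1$. ∎

In particular, under (4), $C_{\rm ns}$ is infinite whenever the bound (1) admits any unstable system. If (A2) fails, two extra scalars per agent restore it, whatever the size of the network.

**Corollary 2.** *Let $\mathbb G$ be connected, and let $(A,H)$ be detectable, with $A$ possibly singular. Then an estimator of the form (2), of dimension $n+2$, estimates $x_k$ with bounded MSE at every agent.*

*Proof.* Append two coordinates that are identically zero, so that every agent knows their values. The enlarged system has matrices $\operatorname{diag}(A,I_2)$ and $\operatorname{diag}(H_i,I_2)$. It satisfies (A2), and it satisfies (A1) with $\sigma=1$. ∎

### A. Limitations of the estimator

With only one independent measurement in each neighborhood, the capacity can be finite.

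**Lemma 8.** *Let $\mathbb G$ be a tree, let $A=aI_n$, and suppose that every $D_i$ has rank at most one. Then every design satisfies*

$$\rho(P)\ge|a|\sqrt{\frac{n-1}{nN}}.$$

*Proof.* On a tree, the characteristic polynomial of $W$ depends only on the entries $w_{ii}$ and the products $w_{ij}w_{ji}$. So $W$ has the spectrum of the symmetric matrix with entries $\sqrt{w_{ij}w_{ji}}$. This spectrum is real and contains 1, which gives $\operatorname{tr}W^2\ge1$.

Let $Q=W\otimes I_n-BD_H$. Its block $w_{ii}I_n-B_iD_i$ has real eigenvalues, at least $n-1$ of which equal $w_{ii}$. Hence

$$nN\rho(Q)^2\ge\operatorname{tr}Q^2\ge(n-1)\sum_iw_{ii}^2+n\sum_{i\ne j}w_{ij}w_{ji}\ge(n-1)\operatorname{tr}W^2\ge n-1.$$

The lemma follows from $P=aQ$. ∎

The design behind (1) serves all matrices in a ball at once, whereas ours depends on $A$. For infinite capacity, this dependence cannot be avoided.

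**Lemma 9.** *If every $D_i$ is singular, no single design gives $\rho(P)<1$ for all nonsingular $A$.*

*Proof.* Suppose that such a design exists. Since $P$ is linear in $A$, scaling gives $\rho(P)=0$ for all nonsingular $A$. By continuity, this holds for all $A$.

Take $A=xy^T$ with $y^Tx=0$. The nonzero eigenvalues of $P$ are those of

$$(I_N\otimes y^T)(W\otimes I_n-BD_H)(I_N\otimes x)=-\operatorname{diag}(y^TB_iD_ix).$$

So $y^TB_iD_ix=0$ whenever $y^Tx=0$, and $B_iD_i$ is a multiple of the identity. Being singular, it is zero. But then $A=I_n$ gives $\rho(P)=\rho(W)=1$, a contradiction. ∎

## VII. Illustration

### A. Circulant graphs

Consider the example of [1]. The agents lie on a circle, and each is linked to the $m\ge1$ nearest agents on either side. The state has dimension $n=N>2m+1$, and agent $i$ measures coordinate $i$.

Let $e_1$ be the first coordinate vector. For any design, the vector $(W\otimes I_n-BD_H)(\mathbf 1_N\otimes e_1)$ has block $e_1$ at each of the $N-2m-1$ agents outside $\mathcal N_1$. On the other hand, (4) holds and $H=I_n$. Therefore

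$$C_2\le\sqrt{\frac{N}{N-2m-1}},\qquad\text{whereas}\qquad C_{\rm ns}=\infty.$$

For $m=1$ and $N=100$, the first bound is below $1.016$. By Theorem 1, the same estimator tracks $aI_n$ for every $a\ne0$, at any exponential rate, although each neighborhood observes only three coordinates.

### B. Too few measurements

Take a path of four agents, with $n=2$, $H_1=[1,0]$, $H_2=H_3=0$, and $H_4=[0,1]$. Every $D_i$ has rank one. By Lemma 8, the nonsingular and observable system $A=aI_2$ is not trackable for $a\ge\sqrt8$. So (4) cannot be omitted from Corollary 1.

If all edge weights are positive, then $W$ has simple eigenvalues, and its eigenvectors are nonzero at both ends of the path. The pair $(W\otimes A,D_H)$ is then observable. Observability of this pair, which is the starting point of the matrix-inequality design in [1], thus does not imply that a stabilizing block-diagonal gain exists.

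### C. A singular system

On the same path, let $n=4$, and let agent $i$ measure coordinate $i$. Now (4) holds and $C_{\rm ns}=\infty$. For $A=\operatorname{diag}(a,0,0,a)$, however, the rows of $P$ that belong to coordinates 2 and 3 are zero. Deleting these rows and the matching columns leaves an error matrix of the previous example. So this $A$ is not trackable for $a\ge\sqrt8$, and $C\le\sqrt8$. Nonsingularity therefore cannot be omitted from Corollary 1 either.

## VIII. Conclusions

We have shown that the estimator of [1], with scalar stochastic weights, constant gains, and no additional states, tracks every detectable system that satisfies the overlap condition (A2). Under (4), and when $H$ has full column rank, its capacity over nonsingular systems is infinite, even where the bound (1) is close to one.

The theorem is an existence result for undirected networks. Its proof uses small weights and a large gain at the root, and it gives no quantitative bound on the gains or on the steady-state MSE. We also do not know whether the number two in (A2) can be lowered to one.
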